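\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\bf R}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Var{{\rm Var}}
\def\Ein{{\rm Ein}}
\def\ep{\varepsilon}
\def\eop{\hfill$\square$\medskip}

\begin{document}

\title{Sharp lower bounds for the density maximum\\ of self-decomposable laws\\ and of non-central chi-square sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a self-decomposable law with variance $0<\sigma^2<\infty$, the maximum $M$ of the density is shown to satisfy $M^2\sigma^2\ge e^{-2\gamma}/2$, where $\gamma$ is Euler's constant. Equality holds only for affine images of the Dickman distribution. In particular, the normal law is not extremal. For all infinitely divisible laws with positive finite variance, the best constant is placed between $3/(7\pi)$ and $e^{-2\gamma}/2$. We also find the optimal constant in the lower bound of Bobkov, Naumov and Ulyanov for weighted sums of non-central chi-square variables.
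\end{abstract}

\section{Introduction}

The accuracy of Gaussian comparison on balls is governed by the maximum of the density of a squared Gaussian norm, see \cite{GNSU}. In finite dimension such a squared norm has the form
\begin{equation}\label{W}
W_a=\lambda_1(Z_1-a_1)^2+\dots+\lambda_n(Z_n-a_n)^2
\end{equation}
with independent $Z_k\sim N(0,1)$. Let $M(X)$ denote the essential supremum of the density of a random variable $X$, with $M(X)=\infty$ if there is no density. Bobkov, Naumov and Ulyanov \cite{BNU} determined $M(W_0)$ up to absolute factors for positive weights. They also proved that
\begin{equation}\label{bnu}
\frac{1}{4\sqrt3}\le M(W_a)\sqrt{A_1+B_1}\le 2,\qquad
A_1=\sum_{k=1}^n\lambda_k^2,\quad B_1=\sum_{k=1}^n\lambda_k^2a_k^2,
\end{equation}
where the upper bound requires $\max_k\lambda_k^2\le A_1/3$. Chasapis, Singh and Tkocz \cite{CST} extended the central case to gamma variables. Choudhary and Kuchibhotla \cite{CK} bounded the concentration function from above for weights of both signs, and Zhilova \cite{Zh} improved the upper constants of \cite{BNU}.

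The lower bounds in \cite{BNU} and \cite{CST} rely on the inequality of Moriguti \cite{Mo} and Statulevi\v{c}ius \cite{St},
\begin{equation}\label{stat}
M^2(X)\,\Var(X)\ge \frac1{12}.
\end{equation}
Its extremal law is uniform. However, $W_a$ is infinitely divisible, and $W_0$, like every weighted sum of independent gamma variables, is self-decomposable. The uniform law has neither property, so one may ask how far (\ref{stat}) can be improved in these two classes.

The natural guess is the Gaussian value $1/(2\pi)$. An infinitely divisible characteristic function satisfies $|f(t)|\ge e^{-t^2\Var(X)/2}$, and by Fourier inversion the guess is correct for symmetric laws.

Below we show that it is wrong in general. Theorem~\ref{T1} gives the exact constant and all extremal laws in the self-decomposable class. For the whole infinitely divisible class we obtain only two-sided bounds on the constant, see Theorem~\ref{T2}. Theorem~\ref{T3} gives the optimal form of the left inequality in (\ref{bnu}).

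\section{Main results}

Recall that $X$ is self-decomposable (belongs to class $L$) if it is infinitely divisible with L\'evy measure $k(y)\,dy/|y|$, where $k$ is non-increasing in $|y|$ on each half-axis, see \cite[Corollary 15.11]{Sa}. A Gaussian component is allowed. An example is the Dickman random variable $D$, defined by
$$
\E e^{sD}=\exp\int_0^1\frac{e^{sy}-1}{y}\,dy .
$$
It has mean $1$ and variance $1/2$. Its density equals $e^{-\gamma}$ on $(0,1]$ and decreases on $[1,\infty)$, see \cite[Chapter 4]{ABT}.

\begin{theorem}\label{T1}
If $X$ is self-decomposable and $0<\Var(X)<\infty$, then
$$
M^2(X)\,\Var(X)\ge \frac{e^{-2\gamma}}2=0.15761\ldots
$$
Equality holds if and only if $X$ is distributed as $\alpha D+\beta$ with $\alpha\ne0$.
\end{theorem}

{\bf Remark.} The Gaussian value is $1/(2\pi)=0.15915\ldots$ For central sums with weights of any signs, Theorem~\ref{T1} gives $M(W_0)\sqrt{A_1}>0.2807$, whereas (\ref{stat}) gives $0.2041$. Equal weights with $n\to\infty$ show that no constant above $1/(2\sqrt\pi)=0.2820\ldots$ is possible there.

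\begin{theorem}\label{T2}
Let $c$ be the infimum of $M^2(X)\,\Var(X)$ over all infinitely divisible $X$ with $0<\Var(X)<\infty$. It is attained, and
$$
0.1364<\frac{3}{7\pi}\le c\le\frac{e^{-2\gamma}}2<\frac1{2\pi}.
$$
\end{theorem}

{\bf Remark.} We do not know whether $c=e^{-2\gamma}/2$.

\begin{theorem}\label{T3}
For the sum (\ref{W}) with real $a_k$ and non-zero real $\lambda_k$,
$$
M(W_a)\ge\frac1{\sqrt{8\pi}}\,\frac1{\sqrt{A_1+B_1}}.
$$
The constant is optimal, even for positive weights with $\max_k\lambda_k^2\le A_1/3$.
\end{theorem}

To prove Theorem~\ref{T1}, we suppose that a minimizer other than the Dickman law exists. For it we write $1/M$ as a functional $J$ of the Laplace transform minus a non-negative correction (Lemma~\ref{Lrep}). The correction exceeds what $J$ can gain from mixing different jump scales (Lemmas~\ref{Lvar} and~\ref{Lloss}). For a single scale, $J$ is largest at the Dickman law (Lemma~\ref{Lmon}).

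\section{Auxiliary results}

Integrals without limits are taken over $\R$, and $\int_0^v$ is oriented. Quotients are extended by continuity. By $U$ we denote a uniform variable on $(0,1)$, independent of all others.

We call $X$ {\it normalized} if $\E X=0$ and $\Var(X)=1/2$. For a normalized infinitely divisible $X$ with L\'evy measure $\nu$, define $Y$ by $\P(Y\in dy)=2y^2\nu(dy)$ for $y\neq0$, with the remaining mass at zero. If $|Y|\le1$, then
$$
\psi(s):=\log\E e^{sX}=\frac12\,\E\,\frac{e^{sY}-1-sY}{Y^2},\qquad
\frac{\psi'(s)}s=\frac12\,\E e^{sUY}.
$$
Put
$$
J(\psi)=\int\frac{1-e^{-\psi(s)}}{s^2}\,ds=\int e^{-\psi(s)}\,\frac{\psi'(s)}{s}\,ds .
$$

If $X$ is also self-decomposable, there is a measure $\Pi$ on $\R\setminus\{0\}$ such that, almost everywhere, $k(y)=\Pi((y,\infty))$ for $y>0$ and $k(y)=\Pi((-\infty,y))$ for $y<0$. Define $V$ by $\P(V\in dv)=v^2\,\Pi(dv)$, again with the remaining mass at zero. Given $V=v\ne0$, we may take $Y/v$ to have density $2r$ on $(0,1)$, and $Y=0$ when $V=0$. Thus $|Y|\le1$ is equivalent to $|V|\le1$, and in that case
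$$
\psi=\E\,\psi_V,\qquad \psi_v(s)=\frac{\Psi(vs)}{v^2},\qquad
\Psi(s)=\int_0^s\frac{e^y-1-y}y\,dy=\sum_{n\ge2}\frac{s^n}{n\cdot n!}.
$$
The choice $V\equiv0$ gives the normal law, and $V\equiv1$ gives $D-1$.

The first lemma reduces both extremal problems to bounded jumps.

\begin{lemma}\label{Lex}
Among infinitely divisible laws with positive finite variance, and also among the self-decomposable ones, $M^2(X)\,\Var(X)$ attains its infimum. Every normalized minimizer satisfies $|Y|\le1$.
\end{lemma}

{\bf Proof.} Let $m$ be the infimum of $M$ over the normalized laws of the class. It is finite, and it is positive by (\ref{stat}). A minimizing sequence is tight, and both classes are weakly closed. A limit point has a density bounded by $m$ and variance at most $1/2$. Its variance equals $1/2$, since otherwise its normalized version would have $M<m$.

Now let $X$ be a normalized minimizer, and suppose that $S=\{|y|>1\}$ has $\nu(S)>0$. Halving $\nu$ on $S$ preserves both classes. It gives $X=X'+N$, where $N$ is an independent compound Poisson variable with $\P(N=0)\ge e^{-\nu(S)/2}$. Hence
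$$
\frac{M^2(X')\,\Var(X')}{M^2(X)\,\Var(X)}\le e^{\nu(S)}\Big(1-\int_Sy^2\,d\nu\Big)
\le\exp\int_S(1-y^2)\,d\nu<1,
$$
a contradiction. \eop

Next we integrate the zero-bias identity for infinitely divisible laws (see \cite{GR,AH}) over all exponential tilts. The kernel $e^{sx-\psi(s)}$ is of the type used for adjoint equations in sieve theory \cite{Iw}.

\begin{lemma}\label{Lid}
Let $X$ be normalized and infinitely divisible, with $|Y|\le1$ and a bounded density $p$. Then $M(X)J(\psi)\ge1$. If $p$ is continuous and $p(x)>0$, then
\begin{equation}\label{id}
1=\frac12\int e^{sx-\psi(s)}\,\E\big[e^{s(1-U)Y}p(x-UY)\big]\,ds .
\end{equation}
\end{lemma}

{\bf Proof.} The density $p_s(x)=e^{sx-\psi(s)}p(x)$ has characteristic function $f_s(t)=e^{\psi(s+it)-\psi(s)}$. Put
$$
T_s(x)=\int_x^\infty(u-\psi'(s))\,p_s(u)\,du=\frac{\partial}{\partial s}\int_x^\infty p_s(u)\,du .
$$
The Fourier transform of $T_s$ is
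$$
f_s(t)\,\frac{\psi'(s+it)-\psi'(s)}{it}=\frac12\,f_s(t)\,\E e^{sY+itUY}.
$$
Therefore
\begin{equation}\label{zb}
T_s(x)=\frac12\,\E\big[e^{sY}p_s(x-UY)\big]
\end{equation}
almost everywhere, and everywhere if $p$ is continuous.

If $0<\P(X>x)<1$, then $\int_x^\infty p_s$ runs from $0$ to $1$ as $s$ runs over $\R$. So $\int T_s(x)\,ds=1$, which gives (\ref{id}). For any bounded $p$, (\ref{zb}) and the continuity of $T_s$ yield $T_s(0)\le M(X)e^{-\psi(s)}\psi'(s)/s$. Integration in $s$ gives the first claim. \eop

In Lemmas~\ref{Lopt}--\ref{Lvar} we assume that
\begin{equation}\label{hyp}
X\ \mbox{is a normalized minimizer in class}\ L,\ \mbox{and}\ \ \P(|V|<1)>0.
\end{equation}
Then $\theta:=\E V^{-2}\in(1,\infty]$ by Lemma~\ref{Lex}. The characteristic function of $X$ satisfies
$$
-\log|f(t)|=\frac{t^2}4\,\P(V=0)+\int\Pi(dv)\int_0^{|tv|}\frac{1-\cos y}y\,dy .
$$
By Fatou's lemma, $f(t)=O(|t|^{-\theta'})$ for every $\theta'<\theta$. Hence the density $p$ is H\"older continuous and vanishes at infinity. If $\theta=\infty$, it has bounded derivatives of all orders.

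By Yamazato's theorem \cite{Ya}, $p$ is unimodal. We use its refinement by Sato and Yamazato \cite[Theorem 1.4]{SY}: a self-decomposable law which has a Gaussian component, or has $k(0+)+k(0-)>1$, is strictly unimodal. Since $\theta>1$, this applies to $X$, and $p$ has a unique maximum point $x_0$. Write
$$
M=p(x_0),\qquad h(y)=1-\frac{p(x_0-y)}M .
$$

\begin{lemma}\label{Lopt}
Under (\ref{hyp}), for all $v\ne0$,
\begin{equation}\label{kkt}
\int_0^v\frac{h(y)}y\,dy\le\frac{v^2}2 .
\end{equation}
For $\Pi$-almost all $v$, equality holds in (\ref{kkt}) and $h(v)=v^2$. Moreover,
\begin{equation}\label{mode}
x_0=-\int\Pi(dv)\int_0^vh(y)\,dy .
\end{equation}
\end{lemma}

{\bf Proof.} Let $\Delta$ be either a unit mass at a non-zero point, or the restriction of $-\Pi$ to $\{|v|>\delta\}$ with $\delta>0$. Put
$$
w(t)=\int\Delta(dv)\int_0^v\frac{e^{ity}-1}y\,dy=O(\log(2+|t|)).
$$
For $0<\ep<1$, the function $fe^{\ep w}$ is the characteristic function of a self-decomposable variable $X_\ep$ with variance $\frac12(1+\ep\int v^2\,d\Delta)$. By Fourier inversion and the decay of $f$, its density equals $p+\ep q+O(\ep^2)$ uniformly as $\ep\to0$, where
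$$
q(x)=\int\Delta(dv)\int_0^v\frac{p(x-y)-p(x)}y\,dy
$$
is bounded and continuous. The maximum points of these densities tend to $x_0$, so $M(X_\ep)=M+\ep q(x_0)+o(\ep)$. The minimality of $X$ now gives
$$
\int\Big(v^2-2\int_0^v\frac{h(y)}y\,dy\Big)\Delta(dv)\ge0 .
$$
The first choice of $\Delta$ proves (\ref{kkt}), and the second proves equality $\Pi$-almost everywhere. At a point of equality both sides of (\ref{kkt}) have the same derivative, that is, $h(v)=v^2$.

For $s=0$, identity (\ref{zb}) reads
$$
\int_x^\infty up(u)\,du=\frac12\,\P(V=0)\,p(x)+\int\Pi(dv)\int_0^v(v-y)\,p(x-y)\,dy .
$$
The inner integral has derivative $\int_0^v(p(x)-p(x-y))\,dy$ in $x$. If $\theta<\infty$, then $\Pi$ is finite and $\P(V=0)=0$. If $\theta=\infty$, then $p'$ is bounded and $p'(x_0)=0$. In both cases we may differentiate at $x_0$ under the integral sign, and (\ref{mode}) follows. \eop

By unimodality and Lemma~\ref{Lopt}, for $\Pi$-almost all $v$ the function
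$$
F_v(r)=h(rv)/v^2,\qquad 0\le r\le1,
$$
is a distribution function. Given $V=v\ne0$, let $1-Q$ have distribution function $F_v$. Put $\eta=VQ$, with $\eta=0$ when $V=0$. Integration by parts shows that, for smooth $g$ with $g(0)=0$,
\begin{equation}\label{eta}
\E\,g(\eta)=\int\Pi(dv)\int_0^vg'(v-y)\,h(y)\,dy .
\end{equation}
In particular, $\xi=x_0+\eta$ has mean zero by (\ref{mode}).

\begin{lemma}\label{Lrep}
Under (\ref{hyp}),
$$
\frac1M=J(\psi)-\int e^{-\psi(s)}\,\frac{\E e^{s\xi}-1}{s^2}\,ds\le J(\psi)-\frac85\,\Var(\eta).
$$
\end{lemma}

{\bf Proof.} Condition on $V$ and apply (\ref{eta}) with $g(z)=(e^{sz}-1-sz)/s^2$. This gives
$$
\frac12\,\E\big[e^{s(1-U)Y}h(UY)\big]
=\int\Pi(dv)\int_0^v\frac{e^{s(v-y)}-1}s\,h(y)\,dy
=\frac{\E e^{s\eta}-1+sx_0}{s^2}.
$$
So (\ref{id}) at $x=x_0$ becomes
$$
\frac1M=\int e^{sx_0-\psi(s)}\Big[\frac{\psi'(s)-x_0}s+\frac{1-\E e^{s\eta}}{s^2}\Big]ds .
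$$
The integrand equals
$$
\frac{d}{ds}\,\frac{1-e^{sx_0-\psi(s)}}s+\frac{1-e^{-\psi(s)}\,\E e^{s\xi}}{s^2}.
$$
Since $0<\P(X>x_0)<1$, the function $e^{sx_0-\psi(s)}$ is bounded, and the first term integrates to zero. This proves the identity.

By Taylor's formula, the subtracted integral in the statement equals
$$
\E\,\xi^2\int_0^1(1-r)\,G(r\xi)\,dr,\qquad G(x)=\int e^{sx-\psi(s)}\,ds .
$$
It remains to check that $G\ge3.2$. Let $\zeta$ be normal with mean zero and variance $1.4$. As $|V|\le1$,
$$
\E\,\psi(\zeta)\le\frac12\sum_{n\ge1}\frac{0.7^n}{n\cdot n!}<0.4222 .
$$
Jensen's inequality with respect to the law of $\zeta$ then gives
$$
\log G(x)\ge\frac12\log(2.8\,\pi e)-\E\,\psi(\zeta)>1.164>\log3.2 ,
$$
as required. \eop

The optimality conditions also force $\eta$ to retain a fixed part of the variance of $V$.

\begin{lemma}\label{Lvar}
Under (\ref{hyp}), $\Var(\eta)\ge\frac8{63}\,\Var(V)$.
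\end{lemma}

{\bf Proof.} First condition on $V=v\ne0$. By Lemma~\ref{Lopt}, the function
$$
\delta(r)=\frac{r^2}2-\int_0^r\frac{F_v(u)}u\,du
$$
is non-negative on $[0,1]$ and $\delta(1)=0$. Since $F_v\le1$, we also have $2\delta(r)\le r^2-1-2\log r$. Writing $F_v=r^2-r\delta'$ and integrating by parts, we get
$$
\E Q=\frac13+\int_0^1\delta(r)\,dr\ge\frac13
$$
and
\begin{align*}
\E Q^2&=\frac16+2\int_0^1(1-2r)\,\delta(r)\,dr\\
&\ge\frac16-\int_{1/2}^1(2r-1)(r^2-1-2\log r)\,dr=\frac{47}{96}-\frac{\log2}2>\frac17 .
\end{align*}
In addition, $\delta(1)=0$ means that $\E\log(1-Q)=-1/2$. Hence $\E Q\le1-e^{-1/2}<0.4$.

Let $(V',Q',\eta')$ be an independent copy of $(V,Q,\eta)$. It suffices to show that, given $V=v$ and $V'=v'$,
\begin{equation}\label{pair}
\E(\eta-\eta')^2\ge\frac8{63}\,(v-v')^2 .
\end{equation}

{\it Case} 1: $vv'\le0$. The left side of (\ref{pair}) is at least
$$
\frac{v^2+v'^2}7+\frac29\,|vv'|=\frac8{63}\,(v-v')^2+\frac1{63}\,(v+v')^2 .
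$$

{\it Case} 2: $v'=\rho v$ with $0.36\le\rho\le1$. The event $\{1-Q\le\rho\}$ has probability $h(v')/v^2=\rho^2$. Conditionally on it, $v(1-Q)$ has the law of $v'(1-Q')$, so $\eta-\eta'$ has mean $v-v'$. The left side of (\ref{pair}) is therefore at least $\rho^2(v-v')^2$, and $0.36^2>8/63$.

{\it Case} 3: $v'=\rho v$ with $0<\rho<0.36$. By independence,
$$
\|Q-\rho Q'\|_2\ge\|Q-\rho\,\E Q'\|_2\ge\frac1{\sqrt7}-0.4\,\rho\ge0.36\,(1-\rho).
$$
This gives (\ref{pair}) again. Up to exchanging $v$ and $v'$, all cases are covered. \eop

The last two lemmas concern only the functional $J$.

\begin{lemma}\label{Lloss}
If $|V|\le1$, $\psi=\E\,\psi_V$ and $b=\E V$, then
$$
J(\psi)\le J(\psi_b)+0.202\,\Var(V).
$$
\end{lemma}

{\bf Proof.} By reflection we may assume that $b\ge0$. With $c_n=1/((n+2)\,(n+2)!)$,
$$
\frac{\psi_v(s)}{s^2}=\sum_{n\ge0}c_nv^ns^n=\int_0^1e^{suv}\omega(u)\,du,\qquad \omega(u)=1-u+u\log u\ge0 .
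$$
The remainder in the first-order Taylor expansion of this function at $v=b$ is $(v-b)^2K(b,v,s)$, where
$$
K(b,v,s)=s^2\int_0^1\!\!\int_0^1u^2\omega(u)(1-r)\,e^{su(b+r(v-b))}\,dr\,du .
$$
Since $e^{-\psi_b}-e^{-\psi}\le e^{-\psi_b}(\psi-\psi_b)$, we obtain
$$
J(\psi)-J(\psi_b)\le\E\,(V-b)^2\int e^{-\psi_b(s)}K(b,V,s)\,ds .
$$

The function $b\mapsto\psi_b(s)$ is convex. We bound it below by its tangent at $b=0$ when $s>0$, and at $b=1$ when $s=-t<0$. Thus $\psi_b\ge(1-b)\ell_0+b\ell_1$, where
\begin{align*}
\ell_0(s)&=s^2/4, & \ell_1(s)&=s^2/4+s^3/18,\\
\ell_0(-t)&=3\Psi(-t)-(e^{-t}-1+t), & \ell_1(-t)&=\Psi(-t).
\end{align*}
It is enough to prove that
$$
\Lambda(b,v):=\int e^{-(1-b)\ell_0(s)-b\ell_1(s)}K(b,v,s)\,ds\le0.202
$$
on $[0,1]\times[-1,1]$. The function $\Lambda$ is a mixture of exponentials of affine functions of $(b,v)$, so it is convex. Only the four vertices need to be checked. There,
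$$
K(0,\pm1,s)=\sum_{n\ge2}c_n(\pm s)^n,
$$
$$
K(1,1,s)=\sum_{n\ge2}\binom n2c_ns^n,\qquad
K(1,-1,s)=\sum_{n\ge2}\Big\lfloor\frac n2\Big\rfloor c_ns^n .
$$
We shall use $\Psi(-t)=t-\Ein(t)$, where
$$
\Ein(t)=\int_0^t\frac{1-e^{-u}}u\,du=\log t+\gamma+o(1)\qquad(t\to\infty).
$$

{\it Case} 1: $b=0$. The function $\chi(t)=\ell_0(-t)-t=t+1-e^{-t}-3\,\Ein(t)$ is convex, because $\chi''(t)=3\int_0^1ue^{-tu}\,du-e^{-t}>0$. From $\Ein(2.5)=1.51842\ldots$ we find $\chi(2.5)>-1.14$. Also $-0.02<\chi'(2.5)<0<\chi'(3)$. Hence $\chi\ge-1.15$.

Together with $s^2/4\ge s-1$, this gives $e^{-\ell_0(s)}\le3.16\,e^{-|s|}$ on $\R$. Therefore
\begin{align*}
\Lambda(0,\pm1)&\le6.32\sum_{n=2,4,\dots}\frac1{(n+1)(n+2)^2}\\
&=6.32\,\Big(\log2-\frac{\pi^2}{24}-\frac14\Big)<0.2017 .
\end{align*}

{\it Case} 2: $b=1$. Let $\Lambda_+$ and $\Lambda_-$ be the contributions of $s>0$ and $s<0$ to $\Lambda$.

For $s>0$ we have $\ell_1(s)\ge\frac5{12}s^2-\frac29$, since $(s-2)^2(s+1)\ge0$. The numbers
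$$
u_n=e^{2/9}c_n\int_0^\infty s^ne^{-5s^2/12}\,ds
=\frac{e^{2/9}c_n}2\,\Gamma\Big(\frac{n+1}2\Big)\Big(\frac{12}5\Big)^{(n+1)/2}
$$
satisfy
$$
u_2<0.0215,\qquad u_3<0.006,\qquad
\frac{u_{n+2}}{u_n}=\frac{6\,(n+1)(n+2)}{5\,(n+3)(n+4)^2}\le\frac1{12}.
$$
Summing over even and odd $n$ separately, we get
\begin{align*}
\Lambda_+(1,-1)&\le\Big(\frac{12}{11}\Big)^2(u_2+u_3)<0.0328,\\
\Lambda_+(1,1)&\le\Big(\frac{12}{11}\Big)^3\Big(\frac54\,u_2+\frac{37}{12}\,u_3\Big)<0.06 .
\end{align*}

For $s=-t<0$, put $R(t)=e^{\Ein(t)}$. The inequality $(1-e^{-t})/t\le2/(2+t)$ implies $R(t)\le(1+t/2)^2$. Moreover, $(R/t)'=-e^{-t}R/t^2$ and $R/t\to e^\gamma$. Hence
$$
\frac{R(t)}t\le e^\gamma+\int_t^\infty\Big(\frac1u+\frac12\Big)^2e^{-u}\,du
=e^\gamma+\Big(\frac1t+\frac14\Big)e^{-t},
$$
that is,
\begin{equation}\label{maj}
e^{-\ell_1(-t)}\le e^\gamma te^{-t}+(1+t/4)\,e^{-2t}.
\end{equation}
As $K(1,1,-t)\le t^2/96$, this gives $\Lambda_-(1,1)\le(6e^\gamma+11/32)/96<0.115$. Thus $\Lambda(1,1)<0.175$.

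For $v=-1$, the first term in (\ref{maj}) contributes
$$
e^\gamma\sum_{n\ge2}\frac{(-1)^n\lfloor n/2\rfloor}{(n+2)^2}
=\frac{e^\gamma}4\Big(\frac{7\pi^2}{12}-4-2\log2\Big)<0.1652 .
$$
The series is summed using $4(-1)^n\lfloor n/2\rfloor=1+(-1)^n(2n-1)$. To justify termwise integration, replace $e^{-t}$ by $e^{-\lambda t}$ and let $\lambda\downarrow1$, applying monotone convergence and Abel's theorem. The second term in (\ref{maj}) contributes
$$
\sum_{n\ge2}\frac{(-1)^n\lfloor n/2\rfloor\,(n+9)}{2^{n+4}(n+1)(n+2)^2}\le\frac{11}{3072}<0.0036,
$$
since the terms alternate and decrease in absolute value. Altogether,
$$
\Lambda(1,-1)<0.0328+0.1652+0.0036=0.2016 .
$$
So $\Lambda<0.202$ at all four vertices. \eop

\begin{lemma}\label{Lmon}
If $|b|<1$, then $J(\psi_b)<J(\Psi)=e^\gamma$.
\end{lemma}

{\bf Proof.} The function $e^{-\Psi(s)}\Psi'(s)/s$ has the primitive $e^{-\Psi(s)}(e^{-s}-1)/s$, which tends to $-e^\gamma$ at $-\infty$ and to $0$ at $+\infty$. Thus $J(\Psi)=e^\gamma$.

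The function $j(b)=J(\psi_b)$ is even and continuous, so it remains to show that $j'>0$ on $(0,1)$. Differentiate under the integral sign, substitute $u=bs$, and use $\int e^{-\Psi/b^2}\Psi'\,du=0$. This gives
$$
9b^2j'(b)=\int e^{-\Psi(u)/b^2}\,\frac{H(u)}{u^2}\,du,
$$
where
\begin{align*}
H(u)&=9\,(u\Psi'-2\Psi)-u^2\Psi'=(9-u)(e^u-1-u)-18\,\Psi(u)\\
&=\frac{u^4}{48}+\frac{u^5}{300}-\sum_{n\ge7}\frac{(n-3)(n-6)}{n\cdot n!}\,u^n .
\end{align*}
We have $H\ge0$ on the negative half-axis, because for $t>0$
$$
t\,\frac d{dt}H(-t)=2t^2-10t+18-(t^2+8t+18)e^{-t}=2e^{-t}\sum_{n\ge4}(n-3)^2\,\frac{t^n}{n!}>0 .
$$

The series for $\Psi$ gives $\Psi(2)<2$ and $5<\Psi(3)<5.26$, whence $H(3)>1.8>3^4/48$. Since $(H(u)-u^4/48)/u^5$ decreases for $u>0$, we get $H(u)\ge u^4/48$ on $[0,3]$. For $u\ge3$ we use $H(u)\ge-u^2\Psi'(u)$. Keeping only the integrals over $[0,2]$ and $[3,\infty)$, we conclude that
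$$
9b^2j'(b)\ge\frac1{18}\,e^{-2/b^2}-b^2e^{-5/b^2}>0,
$$
as $e^3>18$. \eop

\section{Proofs of main results}

{\bf Proof of Theorem \ref{T1}.} By Lemma~\ref{Lex}, minimizers in class $L$ exist. It suffices to show that every normalized minimizer $X$ is distributed as $\pm(D-1)$. We know that $|V|\le1$ and that $M(X)\le M(D)=e^{-\gamma}$.

Suppose that $\P(|V|<1)>0$. Then (\ref{hyp}) holds, and $b=\E V$ satisfies $|b|<1$. Since $\frac85\cdot\frac8{63}>0.203$, Lemmas~\ref{Lrep}--\ref{Lmon} give
$$
\frac1{M(X)}\le J(\psi)-0.203\,\Var(V)\le J(\psi_b)<e^\gamma,
$$
a contradiction.

Hence $|V|=1$ almost surely. Put $\tau=\P(V=1)$ and suppose that $0<\tau<1$. Up to a shift, $X$ is then the difference of independent generalized Dickman variables $D_\tau$ and $D_{1-\tau}$, where $\E e^{sD_\tau}=(\E e^{sD})^\tau$. The density of $D_\tau$ equals $e^{-\gamma\tau}x^{\tau-1}/\Gamma(\tau)$ on $(0,1)$, see \cite[Chapter 4]{ABT}. So the density of the difference at $x\in(0,1/2)$ is at least a positive multiple of
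$$
\int_0^{1/2}(x+y)^{\tau-1}y^{-\tau}\,dy .
$$
This tends to infinity as $x\downarrow0$, which is impossible. Thus $\tau$ equals $1$ or $0$, and $X$ is distributed as $\pm(D-1)$. \eop

{\bf Proof of Theorem \ref{T2}.} The variable $D$ gives the upper bound. By Lemma~\ref{Lex}, there is a normalized minimizer $X$, and it has $|Y|\le1$. Therefore
$$
\frac{\psi(s)+\psi(-s)}2=\E\,\frac{\cosh(sY)-1}{2Y^2}\le\sinh^2\frac s2 .
$$
By convexity of the exponential and integration by parts,
$$
J(\psi)\le2\int_0^\infty\frac{1-e^{-\sinh^2(s/2)}}{s^2}\,ds
=\int_0^\infty\frac{e^{-q}\,dq}{{\rm arsinh}\sqrt q}.
$$
Comparing derivatives, we see that ${\rm arsinh}\,z\ge z/\sqrt{1+z^2/3}$ for $z\ge0$. Jensen's inequality for the gamma law with shape $1/2$ then yields
$$
J(\psi)\le\int_0^\infty q^{-1/2}e^{-q}\sqrt{1+q/3}\;dq\le\sqrt{7\pi/6}.
$$
By Lemma~\ref{Lid}, $c=M^2(X)/2\ge3/(7\pi)$. \eop

{\bf Proof of Theorem \ref{T3}.} Put $W=W_a$ and $M=M(W)$, and assume that $M<\infty$. If $f$ is the characteristic function of $W$, then
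$$
\E\,(Z_k-a_k)^2e^{itW}=f(t)\Big(\frac1{1-2i\lambda_kt}+\frac{a_k^2}{(1-2i\lambda_kt)^2}\Big).
$$
The last factor is the Fourier transform of a positive measure of mass $1+a_k^2$. So the measure $B\mapsto\E\,(Z_k-a_k)^2\,{\bf 1}_{\{W\in B\}}$ has a density bounded by $(1+a_k^2)M$.

Let $m$ be a median of $W$ and $S=\{m<W<m+\ep\}$. Regarding $W$ as a function of $(Z_1,\dots,Z_n)$, we have $|\nabla W|^2=4\sum_k\lambda_k^2(Z_k-a_k)^2$. Hence
$$
\P(S)\le M\ep,\qquad \E\,|\nabla W|^2\,{\bf 1}_S\le4(A_1+B_1)M\ep .
$$

We apply the Gaussian isoperimetric inequality in Bobkov's form \cite{Bo}: for every locally Lipschitz $g:\R^n\to[0,1]$,
$$
I(\E g)\le\E\sqrt{I(g)^2+|\nabla g|^2},\qquad I=\Phi'\circ\Phi^{-1},
$$
where $\Phi$ is the standard normal distribution function. Take $g=\min\{1,(W-m)_+/\ep\}$. By the Cauchy--Schwarz inequality,
$$
I(\E g)\le\P(S)+\frac1\ep\,\E\,|\nabla W|\,{\bf 1}_S\le M\ep+2M\sqrt{A_1+B_1}.
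$$
As $\ep\to0$, the left side tends to $I(1/2)=1/\sqrt{2\pi}$. This proves the bound.

For optimality, take $n=3$ and $\lambda_1=\lambda_2=\lambda_3=1$, and let $B_1=|a|^2\to\infty$. Fourier inversion and Laplace's method give
$$
M(W_a)\le\frac1{2\pi}\int(1+4t^2)^{-3/4}\exp\Big\{-\frac{2B_1t^2}{1+4t^2}\Big\}\,dt
=\frac{1+o(1)}{\sqrt{8\pi B_1}}.
$$
Here $\max_k\lambda_k^2=A_1/3$, so the constant cannot be increased even under that restriction. \eop

\end{document}
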